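# Easiest Functions for Contiguous Hypermutations Can Be Exponentially Hard for Hybrid Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Mutation operators are combined in the hope of retaining the strengths of each. Corus, He, Jansen, Oliveto, Sudholt and Zarges stated a guarantee of this kind: on any easiest function for one operator, four hybrid schemes with constant parameters are at most a constant factor slower than that operator alone. We disprove this for the two operators they study, contiguous hypermutation (CHM, flipping the whole chosen block) and standard bit mutation (SBM), and we determine the size of the failure. Suppose that a generation executes CHM with at least constant probability and executes SBM, with mutation rate $\chi/n$ for any constant $\chi>0$, with probability $q$. For each of the four schemes, the largest expected optimisation time over all easiest functions for CHM with a unique optimum is $e^{\Theta(qn+\log n)}$. CHM alone needs expected time $\Theta(n^2)$ on all these functions. The hybrids are therefore exponentially slower in the worst case for every constant $q>0$, and they stay polynomial exactly when $q=O((\log n)/n)$. The hard functions come from a random construction. The known bounds for ONEMAX and MINBLOCKS are unaffected, and the guarantee remains valid on easiest functions for operators that can reach every search point in one step.

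**Keywords** Runtime analysis · Easiest functions · Hybridisation · Artificial immune systems · Lower bounds

## 1 Introduction

Many bio-inspired search heuristics use several variation operators. The B-cell algorithm [7], for example, applies both standard bit mutation (SBM) and contiguous hypermutation (CHM). An additional operator can send the search in an unfavourable direction, as is known for memetic algorithms [12]. It is therefore valuable to identify situations in which adding an operator is safe.

Easiest functions are a natural candidate. A function is easiest for an algorithm if no function with the same optima gives a smaller expected optimisation time from any starting point. He, Chen and Yao [5] gave a sufficient condition for this property. Corus et al. [1] used it to show that MINBLOCKS is an easiest function for the (1+1) CHM, with expected optimisation time $\ln(2)n^2\pm O(n)$. They also stated a transfer theorem [1, Theorem 13]. It says that on any easiest function for one operator, four hybrid schemes lose at most a factor that depends only on the number of operators and their probabilities.

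The proof of the transfer theorem uses the sufficient condition from [5] as if it were necessary. He et al. remarked that it is not necessary in the degenerate case of a function class with a single member. This leaves open whether the theorem holds for SBM and CHM and, if not, which bound should replace it.

We answer both questions. We construct a function on which the (1+1) CHM has the same runtime distribution as on MINBLOCKS, from every starting point. All four hybrids of CHM and SBM with constant operator probabilities need time $e^{\Omega(n)}$ on it, with overwhelming probability, where the transfer theorem predicts $O(n^2)$. More generally, let SBM be executed with probability $q$ and CHM with at least constant probability. We prove that the worst expected time over all easiest functions for CHM with a unique optimum is $e^{\Theta(qn+\log n)}$. This holds for every mutation rate $\chi/n$ with constant $\chi>0$.

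The closest earlier work concerns monotone functions. Doerr et al. [2] constructed monotone functions on which the (1+1) EA needs exponential time when $\chi$ is a large constant. The HOTTOPIC functions of Lengler and Steger [10] achieve this for $\chi\ge2.2$. Lengler [8] extended the analysis to general distributions of the number of flipped bits, and reports exponential times when, for instance, one-bit flips are less than $4/9$ times as likely as three-bit flips. Monotone functions are easiest for one-bit flips, so this already conflicts with the transfer theorem for one scheme and a different pair of operators. We have not seen this connection pointed out.

These results for (1+1) algorithms need sufficiently strong mutation. With rate $1/n$ the (1+1) EA optimises every monotone function in expected time $O(n\log^2n)$ [9], and a fixed mixture of this operator with one-bit flips needs time $O(n\log n)$ with high probability [8]. Exponential times at small rates are known for large populations [11]. Our lower bound holds for a single individual and for arbitrarily small constants $\chi$ and $q$.

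We borrow the sliding random index sets from [2], and the form of the levels and the deferred exposure of their randomness from [10]. Block borders also underlie the analysis of the Ising model on the ring [3]. The new ingredient is an interaction between the operators. SBM creates pairs of neighbouring borders, which it could easily remove again. CHM pulls such pairs apart, after which they are hard to remove for either operator. We capture this by a potential that counts the borders in short windows modulo 2.

Section 2 introduces the algorithms. In Sect. 3 we characterise all easiest functions for CHM and identify a case in which the transfer theorem is valid. The hard function is defined in Sect. 4. The lower bound follows in Sect. 5.1 and the upper bound in Sect. 5.2.

## 2 Preliminaries

We maximise functions $f\colon\{0,1\}^n\to\mathbb R$ with unique optimum $1^n$. Bit positions are taken modulo $n$. A (1+1) A keeps one search point $x$ and creates an offspring $y$ with a fixed mutation operator. It accepts $y$ if $f(y)>f(x)$ (strict selection) or if $f(y)\ge f(x)$ (non-strict selection). All our results hold for both rules.

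SBM flips each bit independently with probability $\chi/n$. In [1], $\chi=1$. CHM chooses a position and a length $l\in\{0,\dots,n\}$ uniformly at random and flips the $l$ consecutive bits starting at that position, wrapping around. The (1+1) A using CHM is the (1+1) CHM.

For these two operators the schemes of [1] are as follows. We write $q$ for the probability that a generation executes SBM, and $p$ for the probability that it executes CHM.

- **(1+1) HA** executes exactly one operator, followed by selection. Here $p+q=1$.
- **(1+1) HA-chained** decides independently for each operator whether to execute it. The chosen mutations are applied in succession, followed by one selection step.
- **(1+2) HA** applies both operators to the parent, and a best offspring competes with the parent. Ties between offspring are broken by a fixed rule or at random. Here $p=q=1$.
- **2×(1+1) HA** executes both operators in either fixed order, with selection after each. Here $p=q=1$.

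A *hybrid* is any of these algorithms. Its optimisation time is the number of generations until $1^n$ is found, and a generation costs at most two evaluations. Unless stated otherwise, the initial point is uniformly random.

Throughout, $\chi>0$ and $p_0\in(0,1]$ are constants, $p\ge p_0$, and $n$ is sufficiently large in terms of $\chi$ and $p_0$. The probabilities $p$ and $q$ may depend on $n$. Hidden constants depend only on $\chi$ and $p_0$.

We describe a generation by the masks $\sigma,\gamma\in\{0,1\}^n$ of the bits flipped by SBM and CHM. An operator that is not executed has mask $0^n$. Given which operators are executed, the masks are independent. Let $N$ be the number of ones in $\sigma$. In all four schemes, every point evaluated in a generation with parent $x$ lies in
$$Q=\{x,\;x\oplus\sigma,\;x\oplus\gamma,\;x\oplus\sigma\oplus\gamma\}.$$
The next parent $x'$ lies in $Q$ and satisfies $f(x')\ge f(x)$. If $N=0$ and $f(x\oplus\gamma)>f(x)$, then $x'=x\oplus\gamma$.

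*Site* $i$ is the gap between bits $i$ and $i+1$. It is a *border* of $x$ if $x[i]\ne x[i+1]$, and $B(x)$ denotes the set of borders. This set has even size, and every set of sites of even size is the border set of exactly two complementary strings.

Flipping bit $i$ toggles sites $i-1$ and $i$, that is, it changes whether they are borders. A CHM of length $0$ or $n$ toggles no site, and every other CHM toggles two. Each pair of distinct sites is toggled by exactly two of the $n(n+1)$ choices of CHM, and these give complementary offspring.

We say that $\sigma$ *touches* a site if it flips one of the two adjacent bits. Let $H_s$ be the event that $N\ge1$ and that site $s$ is touched by $\sigma$ or toggled by $\gamma$. Put
$$\alpha=\frac{p_0\min\{1,\chi\}^2e^{-\chi}}{24},\qquad \beta=2(\chi e^3+1)e^{\chi(e^3-1)}.$$

**Lemma 1** *The following hold in every generation of a hybrid.*

(a) *For any two distinct sites, with probability at least $\alpha/n^2$ we have $N=0$ and $\gamma$ toggles these sites. With probability at least $\alpha/n$ we have $N=0$ and $\gamma=1^n$.*

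(b) *$E(e^{3N})\le\beta$, and $E(\mathbf 1_{H_s}e^{3N})\le\beta q/n$ for every site $s$.*

*Proof* For large $n$ we have $(1-\chi/n)^n\ge e^{-\chi}/2$. So with probability at least $p_0e^{-\chi}/2$, CHM is executed and $N=0$. The two events in (a) then have conditional probabilities $2/(n(n+1))$ and $1/(n+1)$.

Let $M=e^{\chi(e^3-1)}$. Given that SBM is executed, $N$ is binomial and $e^{3N}$ has expectation at most $M$. Given also that a specified bit flips, the expectation is at most $e^3M$. An executed CHM toggles $s$ with probability at most $2/n$. Hence
$$E(\mathbf 1_{H_s}e^{3N})\le q\left(\frac{2\chi}{n}e^3M+\frac2nM\right)=\frac{\beta q}{n}.\qquad\square$$

We also use the additive drift theorem [6]. Consider a finite Markov chain and a non-negative function $d$ that vanishes exactly on the target states. If $d$ decreases in expectation by at least $\eta>0$ in every other state, the expected hitting time from $x$ is at most $d(x)/\eta$. Equality holds if the expected decrease is always exactly $\eta$.

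## 3 The Class of All Easiest Functions

Let $T(A,f,x)$ be the expected optimisation time of $A$ on $f$ when started in $x$.

**Definition 2** ([5]) A function $f$ is *easiest* for $A$ if $T(A,f,x)\le T(A,g,x)$ for all $x$ and all functions $g$ with unique optimum $1^n$.

As in [1], we consider easiest functions only when their expected times are finite. They all share the same times, which we denote by $d(x)$. The sufficient condition of [5] requires
$$d(y)<d(x)\ \Longrightarrow\ f(y)>f(x)\qquad\text{for all }x,y.\tag{1}$$
An algorithm can only compare points that are one mutation apart, and this leads to an exact criterion. Let $P(x,y)$ be the probability that $A$ mutates $x$ into $y$.

**Lemma 3** *Let $A$ be a (1+1) A that has an easiest function, and suppose that $P(x,y)>0$ if and only if $P(y,x)>0$. A function $f$ is easiest for $A$ if and only if the implication in (1) holds for all pairs with $P(x,y)>0$.*

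*Proof* For $x\ne1^n$ let
$$D(x)=\sum_yP(x,y)\max\{d(x)-d(y),0\}.$$
On any function, the expected decrease of $d$ in $x$ is at most $D(x)$. It equals $D(x)$ exactly when all possible mutations that decrease $d$ are accepted and all those that increase $d$ are rejected.

On an easiest function the expected decrease is 1, by conditioning on the first step. Hence $D(x)\ge1$. On the function $-d$ the expected decrease is $D(x)$, so additive drift gives $T(A,-d,y)\le d(y)$ for all $y$. Conditioning on the first step again,
$$d(x)\le T(A,-d,x)\le1+d(x)-D(x).$$
Thus $D(x)=1$.

If $f$ satisfies the stated condition, the expected decrease of $d$ is exactly 1 in all non-optimal points, so $f$ is easiest. Conversely, let $f$ be easiest, $P(x,y)>0$ and $d(y)<d(x)$. If $y=1^n$, then $f(y)>f(x)$. Otherwise, the equality case above shows that the move from $x$ to $y$ is accepted and the move from $y$ to $x$ is rejected. Under either selection rule this gives $f(y)>f(x)$. $\square$

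Under (1), no accepted move of any operator increases $d$. The proof of the transfer theorem in [1] needs only this fact and the unit drift of $d$ under $A$. We therefore obtain a valid version of that theorem.

**Corollary 4** *If $P(x,y)>0$ for all $x\neq y$, then every easiest function for $A$ satisfies (1), and the bounds of [1, Theorem 13] hold for it.*

This covers SBM. The bounds for ONEMAX and MINBLOCKS also stand, because these functions satisfy (1) for their respective operators. However, CHM has many other easiest functions.

**Definition 5** A function with unique optimum $1^n$ is *block-monotone* if $B(y)\subsetneq B(x)$ implies $f(y)>f(x)$.

**Theorem 6** *The easiest functions for the (1+1) CHM are exactly the block-monotone functions. From any given starting point, its runtime has the same distribution on all of them.*

*Proof* MINBLOCKS ranks $1^n$ first, $0^n$ second, and the remaining points by increasing number of borders. By [1, Lemma 7 and Theorem 8] it is easiest, and $d$ is constant on these classes and strictly increasing in this order.

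The pairs with $P(x,y)>0$ and $d(y)<d(x)$ are therefore the pair $(0^n,1^n)$ and all pairs where $B(y)$ is $B(x)$ with two sites removed. The first claim follows from Lemma 3 and transitivity.

Now consider any block-monotone function and a point with $k$ borders. For $k\ge4$, exactly $k(k-1)$ choices of CHM lead to $k-2$ borders. For $k=2$, one choice leads to $0^n$ and one to $1^n$. From $0^n$, exactly $n$ choices lead to $1^n$. All these moves are accepted, and all other accepted moves stay in the current class. The classes thus form a Markov chain that does not depend on the function. $\square$

We record one consequence for hybrids on a block-monotone function. For a parent $x$ let $H=\bigcup_{s\in B(x)}H_s$. If $N\ge1$ and $H$ fails, then every point of $Q$ retains all borders of $x$. Since $f(x')\ge f(x)$,
$$N\ge1\text{ and not }H\ \Longrightarrow\ B(x')=B(x).\tag{2}$$

## 4 An Easiest Function That Misleads Hybrids

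A block-monotone function must reward the removal of borders. It is free to give a much larger reward for moving a border. Our function does so for borders in a changing set of *hot* sites. A mutation that moves a border off a hot site is then accepted even if it also flips a distant bit and creates two neighbouring borders. Subject to the other criteria, the function prefers borders that are spread out, so that CHM separates the new pair.

### 4.1 Notation and Definition

We fix the constants
$$\varepsilon=\frac{\alpha}{4\beta},\qquad R=\left\lceil\frac{2^{12}\beta}{\alpha\varepsilon}\right\rceil,\qquad\delta=\frac{\alpha\varepsilon^3}{2^{14}\beta R^4}.\tag{3}$$
A *window* is one of the $n$ sets of $R$ cyclically consecutive sites. Given a set $B$ of sites, a window is *empty*, *odd* or *even* if it contains no element, an odd number of elements, or a positive even number of elements of $B$. Define
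$$\Psi=\frac{\#\text{odd windows}}R,\qquad\Gamma=\frac{\#\text{even windows}}R,\qquad Z=\Psi+\varepsilon(\Psi+\Gamma).$$
We write $Z(x)$ for the value at $B(x)$. An isolated border contributes $1+\varepsilon$ to $Z$, while an isolated pair of neighbouring borders contributes only about $\varepsilon$.

Each site lies in $R$ windows and each window has $R$ sites. The number of non-empty windows is therefore between $|B|$ and $R|B|$, and
$$\varepsilon|B|/R\le Z\le2|B|.\tag{4}$$
Toggling one site changes $Z$ by at most $1+\varepsilon\le2$. A site is *free* for $B$ if all windows containing it are empty. Toggling a free site increases $Z$ by exactly $1+\varepsilon$. At most $2R|B|$ sites are not free.

**Definition 7** Let $q_0\in(0,1]$. Partition the sites into $m\le n/3$ *cells* $C_0,\dots,C_{m-1}$, each consisting of three or four consecutive sites. Put
$$z=\delta q_0n,\qquad\theta=\lfloor z/64\rfloor,\qquad t^*=\lfloor e^{z/1024}\rfloor,\qquad\Lambda=t^*m+1.$$
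Choose sites $a_1,\dots,a_{\Lambda+m}$ independently, with $a_j$ uniform in $C_{j\bmod m}$. Let $S_0=\emptyset$ and $S_j=\{a_j,\dots,a_{j+m-1}\}$ for $1\le j\le\Lambda+1$. The *level* of $x$ is
$$\ell(x)=\max\{j\in\{0,\dots,\Lambda\}:|B(x)\cap S_j|\le\theta\},$$
and its *key* is
$$K(x)=\bigl(\ell(x),\ -|B(x)\cap S_{\ell(x)+1}|,\ -|B(x)|,\ Z(x),\ \mathbf 1_{\{x=1^n\}}\bigr).$$
The value $\mathrm{HOTBLOCKS}_{q_0}(x)$ is the number of strings whose key is lexicographically smaller than $K(x)$.

For $j\ge1$ the set $S_j$ contains exactly one site of each cell. The sites in $S_{\ell(x)+1}$ are the hot sites for $x$.

### 4.2 The Effect of Single Mutations

We first check that the function is easiest for CHM and identify two kinds of improving moves.

**Lemma 8** *For every outcome of the construction, $f=\mathrm{HOTBLOCKS}_{q_0}$ is block-monotone. Moreover, if $\ell=\ell(x)<\Lambda$ and $S=S_{\ell+1}$, the following hold.*

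(a) *$|B(x)\cap S|\ge\theta+1>z/64$.*

(b) *If $|B(y)\cap S|<|B(x)\cap S|$, then $f(y)>f(x)$.*

(c) *If $B(y)$ arises from $B(x)$ by replacing one border with a site outside $B(x)\cup S_\ell\cup S$, and $Z(y)>Z(x)$, then $f(y)>f(x)$.*

*Proof* Removing borders cannot lower the level. If the level is unchanged, the second component of the key does not decrease and the third increases. The last component places $1^n$ above $0^n$. Hence $f$ is block-monotone.

Part (a) follows from the maximality of $\ell$.

For (b), suppose first that $\ell\ge1$. At most one site of $S$ lies outside $S_\ell$, so $|B(x)\cap S|=\theta+1$ and hence $\ell(y)>\ell$. If $\ell=0$, then either $\ell(y)>0$, or the levels agree and the second component increases.

In (c) we have $|B(y)\cap S_\ell|\le\theta$, so $\ell(y)\ge\ell$. If the levels agree, the second component does not decrease, the third is unchanged and the fourth increases. $\square$

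Next we bound the changes of $Z$. Fix $x$, let $k=|B(x)|$, and let $\Psi$ and $\Gamma$ refer to $B(x)$. Mark one border in each even window. Let $Y$ be $1/R$ times the number of even windows whose marked border is touched by $\sigma$. Since $\sigma$ touches at most $2N$ sites, $Y\le2N$. Let $F$ be the event that $B(x\oplus\sigma)$ contains a site that is free for $B(x)$.

**Lemma 9**

(a) *For every $y$ we have $Z(y\oplus\gamma)\ge Z(y)-4$. If $\gamma$ toggles a site that is free for $B(y)$, then $Z(y\oplus\gamma)\ge Z(y)$.*

(b) *Replacing a border $s$ of $x$ with a site that is free for $B(x)$ increases $Z$ by an amount $g(s)\in[0,3]$ that does not depend on the free site. Moreover,*
$$\sum_{s\in B(x)}g(s)\ge4\Gamma+\varepsilon(k-\Psi).$$

(c) *$Z(x\oplus\sigma)-Z(x)\ge\varepsilon\mathbf 1_F-4N/R-\varepsilon Y$.*

*Proof* (a) At most two sites are toggled, which gives the first bound. If one of them is free, toggle it first. This gains $1+\varepsilon$, and the second toggle loses at most $1+\varepsilon$.

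(b) No window contains both $s$ and the free site. Distribute the gain of $1+\varepsilon$ at the free site equally among the $R$ windows containing $s$. If such a window has $\nu$ borders, its net contribution is $0$ for $\nu=1$, is $\varepsilon/R$ for odd $\nu\ge3$, and is $(2+\varepsilon)/R$ for even $\nu$. Thus $0\le g(s)\le3$.

In the sum over $s$, a window with $\nu$ borders is counted $\nu$ times. The $R\Gamma$ even windows each have $\nu\ge2$. The values $\nu$ of all windows add up to $Rk$, and at most $R\Psi$ windows have $\nu=1$. The sum is therefore at least $\bigl(4R\Gamma+\varepsilon(Rk-R\Psi)\bigr)/R$.

(c) Flipping a bit toggles two neighbouring sites, and only two windows contain exactly one of them. So at most $2N$ windows change parity, and $\Psi$ decreases by at most $2N/R$. At most $2N$ odd windows and at most $RY$ even windows become empty. On $F$, at least $R$ empty windows become non-empty. The claim follows since $\varepsilon\le1$. $\square$

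Part (c) is the reason for counting parities. Whichever borders SBM moves or removes, it changes $\Psi$ by at most $2/R$ per flipped bit.

## 5 Hybrid Algorithms on Easiest Functions

### 5.1 The Cost of Hybridisation

We show that $Z$ tends to grow whenever it is small and the last level has not been reached. Following Hajek [4], we express this through an exponential moment.

**Lemma 10** *Consider a hybrid with $p\ge p_0$ and $q\ge q_0$ on any outcome of $\mathrm{HOTBLOCKS}_{q_0}$. If the parent $x$ satisfies $\ell(x)<\Lambda$, then*
$$E\bigl(e^{-Z(x')/4}\bigr)\le e^{-Z(x)/4}+e\beta e^{-z/4}.$$

*Proof* A generation toggles at most $2N+2$ sites. If $Z(x)>z$, then $Z(x')\ge z-4N-4$, and the claim follows from Lemma 1(b).

Now let $Z(x)\le z$ and $\Delta=Z(x')-Z(x)$. We prove $E(e^{-\Delta/4})\le1$. We use the notation of Lemmas 8 and 9. By Lemma 8(a) and parity, $k\ge2$. By (3), (4) and $z\le\delta qn$,
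$$\Psi\le\min\{k,z\},\qquad k\le Rz/\varepsilon,\qquad2Rk\le n/12.\tag{5}$$

*Losses.* Let $J$ be the event that $\gamma$ toggles two sites, neither of which is free for $B(x)\cup B(x\oplus\sigma)$. Put
$$L=\frac{4N}R\mathbf 1_H+\varepsilon Y+4\cdot\mathbf 1_J.$$
We claim that $\Delta\ge-L$. For $N=0$ this follows from Lemma 9(a). If $N\ge1$ and $H$ fails, then $\Delta=0$ by (2). On $H$, Lemma 9(a) and (c) give the bound for each of the four points of $Q$. They also show that
$$H,\ F\text{ and }x'\in\{x\oplus\sigma,\,x\oplus\sigma\oplus\gamma\}\ \Longrightarrow\ \Delta\ge\varepsilon-L.\tag{6}$$

Lemma 1(b) gives $E(Ne^N\mathbf 1_H)\le\beta qk/n$ and $E(Ye^N)\le\beta\Gamma/n$. At most $2R(k+2N)\le2Rke^N$ sites are not free for $B(x)\cup B(x\oplus\sigma)$. Given $\sigma$ and the set of executed operators, $J$ therefore has probability at most $4R^2k^2e^{2N}/n^2$. Altogether,
$$n\,E(Le^N)\le\frac{4\beta qk}R+\varepsilon\beta\Gamma+\frac{16\beta R^2k^2}n.$$
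From (5) we get $qk\le(k-\Psi)+qz$ and $k^2/n\le R^2\delta qz/\varepsilon^2$. By (3) we have $\varepsilon\beta=\alpha/4$, $4\beta/R\le\alpha\varepsilon/1024$ and $16\beta R^4\delta/\varepsilon^2=\alpha\varepsilon/1024$. Hence
$$n\,E(Le^N)\le\frac\alpha4\Gamma+\frac{\alpha\varepsilon}{1024}(k-\Psi)+\frac{\alpha\varepsilon}{512}qz.\tag{7}$$

*Gains.* Call a site *good* if it is free for $B(x)$ and lies outside $S_\ell\cup S$. Since $|S_\ell\cup S|\le n/3+1$, there are at least $n/2$ good sites by (5). Call a bit *spare* if both adjacent sites are free for $B(x)$ and lie outside $S$. There are at least $n-2(n/3+n/12)=n/6$ spare bits.

A *relocation* of a border $s$ is the event that $N=0$ and $\gamma$ toggles $s$ and a good site. By Lemma 1(a) it has probability at least $\alpha/(2n)$. If $g(s)>0$, the offspring is accepted by Lemma 8(c). So a relocation of $s$ always gives $\Delta=g(s)$.

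We next define a *birth*, an event in which a hot border is removed while two distant borders are created. Its definition depends on the scheme.

- For (1+1) HA-chained, $\sigma$ flips exactly one bit, which is spare, and $\gamma$ toggles a border in $S$ and a good site. The offspring $x\oplus\sigma\oplus\gamma$ has fewer borders in $S$ than $x$, and is accepted by Lemma 8(b). The probability is at least
$$pq\cdot\frac n6\cdot\frac\chi n\cdot\frac{e^{-\chi}}2\cdot(\theta+1)\cdot\frac n2\cdot\frac2{n(n+1)}\ge\frac{\alpha q(\theta+1)}n.$$

- For the other three schemes, fix for each border $s\in S$ a neighbouring site in the same cell. That site is not in $S$. In a birth, $\sigma$ flips exactly two bits: the bit between such a border and its chosen neighbour, and a spare bit. We also require that CHM, if executed, toggles two sites outside $B(x)$. By (5) this requirement has conditional probability at least $1/2$.

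  Lemma 8(b) gives $f(x\oplus\sigma)>f(x)$. If CHM is executed, block-monotonicity gives $f(x\oplus\gamma)<f(x)$. In each of the three schemes, therefore, $x'\in\{x\oplus\sigma,x\oplus\sigma\oplus\gamma\}$. Different choices of the border and the spare bit give different masks, so the probability is at least
$$q(\theta+1)\cdot\frac n6\cdot\frac{\chi^2}{n^2}\cdot\frac{e^{-\chi}}2\cdot\frac12\ge\frac{\alpha q(\theta+1)}n.$$

In both cases a birth implies $H$ and $F$, so (6) applies. A birth and the relocations of the different borders are mutually exclusive. Let $G=g(s)$ in a relocation of $s$, let $G=\varepsilon$ in a birth, and let $G=0$ otherwise. Then $\Delta\ge G-L$. Lemmas 8(a) and 9(b) give
$$\frac n8E(G)\ge\frac\alpha4\Gamma+\frac{\alpha\varepsilon}{16}(k-\Psi)+\frac{\alpha\varepsilon}{512}qz.\tag{8}$$

*Comparison.* We have $0\le G\le3$. Since $Y\le2N$ and $R\ge2$, we also have $0\le L/4\le N+1$. Using $(e^{-G/4}-1)(e^{L/4}-1)\le0$, we obtain
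$$e^{-\Delta/4}\le e^{-G/4}+e^{L/4}-1\le1-\frac G8+\frac L4e^{L/4}\le1-\frac G8+Le^N.$$
By (7), (8) and $k\ge\Psi$, the right-hand side has expectation at most 1. $\square$

Lemma 10 keeps the number of borders large until the last level is reached. Conversely, a point with many borders is unlikely to skip many levels. The two facts together give the lower bound.

**Theorem 11** *Let $c=\delta/1024$, which depends only on $\chi$ and $p_0$. Let $q_0\in(0,1]$, possibly depending on $n$, and fix a hybrid with $p\ge p_0$ and $q\ge q_0$. Every outcome of $\mathrm{HOTBLOCKS}_{q_0}$ is an easiest function for the (1+1) CHM. With probability at least $1-ne^{-cq_0n}$ over the construction, the optimisation time $T$ of the hybrid satisfies*
$$\Pr\bigl(T>e^{cq_0n}\bigr)\ge1-ne^{-cq_0n}.$$

*Proof* The first claim follows from Lemma 8 and Theorem 6.

Let $x_t$ be the current point after generation $t$. Write $N_t$ and $Q_t$ for $N$ and $Q$ in that generation, and put $Q_0=\{x_0\}$. We bound the probabilities of three events, over both the construction and the run.

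*The potential becomes small.* Let $\tau$ be the first $t$ with $\ell(x_t)=\Lambda$ or $Z(x_t)<z/2$. Let $D_1$ be the event that $\tau\le t^*$ and $Z(x_\tau)<z/2$.

Any $n-1$ sites are borders of $x_0$ independently with probability $1/2$. By Hoeffding's inequality, $|B(x_0)|\ge n/4$ except with probability at most $e^{-n/16}\le e^{-z/4}$. If $|B(x_0)|\ge n/4$, then $Z(x_0)\ge\varepsilon n/(4R)\ge z$. Thus $E(e^{-Z(x_0)/4})\le2e^{-z/4}$. Applying Lemma 10 in each generation up to time $\min\{\tau,t^*\}$ gives
$$E\bigl(e^{-Z(x_{\min\{\tau,t^*\}})/4}\bigr)\le(2+e\beta t^*)e^{-z/4}.$$
By Markov's inequality, $\Pr(D_1)\le(2+e\beta t^*)e^{-z/8}$.

*SBM flips many bits.* Let $D_2$ be the event that $N_t>z/16-1$ for some $1\le t\le t^*$. Lemma 1(b) and Markov's inequality give $\Pr(D_2)\le e\beta t^*e^{-z/16}$.

*Many levels are skipped.* The run depends on the entire sequence of sites, so we compare it with a run that sees this sequence gradually. For $t\le t^*$, let $K_t$ be defined like $K$, with the level replaced by
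$$\ell_t(y)=\max\{j\in\{0,\dots,tm\}:|B(y)\cap S_j|\le\theta\}.$$
The function $K_t$ depends only on $a_1,\dots,a_{(t+1)m}$. The *auxiliary run* uses the same initial point and the same random choices as the true run, but in generation $t$ it compares points by $K_t$. Denote its current points and candidate sets by $\tilde x_t$ and $\tilde Q_t$.

The set $\tilde Q_t$ is determined by the random choices of the algorithm and by $a_1,\dots,a_{tm}$. It is therefore independent of $S_j$ for every $j>tm$. Let $D_3$ be the event that there are $0\le t\le t^*$, $y\in\tilde Q_t$ and $tm<j\le\Lambda$ with
$$|B(y)|\ge z/8\qquad\text{and}\qquad|B(y)\cap S_j|\le\theta.$$
For a fixed set $B$ of at least $z/8$ sites, $|B\cap S_j|$ is a sum of independent indicators, one per cell. Its expectation is at least $z/32\ge2\theta$. By a Chernoff bound, it is at most $\theta$ with probability at most $e^{-z/256}$. Since $\Lambda\le t^*n$,
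$$\Pr(D_3)\le4(t^*+1)\Lambda e^{-z/256}\le8ne^{-z/512}.$$

Assume that none of $D_1,D_2,D_3$ occurs. We show by induction that for all $t\le t^*$,
$$x_t=\tilde x_t,\qquad\ell(x_t)\le tm,\qquad Z(x_t)\ge z/2.\tag{9}$$
For $t=0$ the first statement is trivial. The third holds because $D_1$ fails, and the second then follows from (4) because $D_3$ fails.

Suppose (9) holds up to time $t-1$. Then $Q_t=\tilde Q_t$, and $x_{t-1}$ has at least $z/4$ borders by (4). As $D_2$ fails, every $y\in Q_t$ has at least $z/4-2N_t-2\ge z/8$ borders. As $D_3$ fails, every such $y$ has $\ell(y)=\ell_t(y)$ and hence $K(y)=K_t(y)$. Both runs therefore take the same decisions in generation $t$. This gives $x_t=\tilde x_t$ and $\ell(x_t)\le tm<\Lambda$. The induction hypothesis also gives $\tau\ge t$, so $Z(x_t)<z/2$ would imply $D_1$. This proves (9).

Since $Z(1^n)=0$, it follows that $T\ge t^*+1>e^{z/1024}$. For large $n$, the three probabilities add up to at most
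$$9ne^{-z/512}\le\bigl(ne^{-z/1024}\bigr)^2.$$
Apply Markov's inequality to the conditional probability of $T\le e^{z/1024}$ given the construction. As $z/1024=cq_0n$, this proves the theorem. $\square$

For constant $q_0$, a union bound provides one function that is hard for any fixed finite collection of hybrids.

**Corollary 12** *Fix a constant $\chi>0$ and constant positive operator probabilities for the (1+1) HA and the (1+1) HA-chained. For all large $n$ there is an easiest function for the (1+1) CHM on which each of the four hybrids needs $e^{\Omega(n)}$ generations with probability $1-e^{-\Omega(n)}$. Here the hidden constants also depend on the chosen probabilities.*

For $\chi=1$ and $q<1$ in the chained scheme, [1, Theorem 13] would give expected time $O(n^2)$ on this function. The theorem thus fails for each of its four schemes. The corollary also covers the chained scheme with $p=q=1$, which is the (1+1)-style B-cell algorithm discussed in [1].

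### 5.2 A Matching Upper Bound

With $k$ borders present, a hybrid creates new borders at rate $O(qk/n)$, while CHM removes borders at rate $\Omega(k^2/n^2)$. The search can therefore be held back only while $k=O(qn)$. This limits the exponent on every easiest function.

**Theorem 13** *On every easiest function for the (1+1) CHM and from every starting point, a hybrid with $p\ge p_0$ has expected optimisation time at most*
$$\frac3\alpha\,n^2e^{2\beta qn/\alpha}.$$

*Proof* The function is block-monotone by Theorem 6. Let $b=|B(x)|/2\ge1$ and $b'=|B(x')|/2$. By Lemma 1(a),
$$\Pr(b'=b-1)\ge\binom{2b}2\frac\alpha{n^2}\ge\frac{\alpha b^2}{n^2}.$$
If $N=0$, then $b'\le b$, because a CHM that adds two borders is rejected. Together with (2), this shows that $b$ can increase only on $H$. The increase is at most $N+1\le e^N$. By Lemma 1(b),
$$E(\max\{b'-b,0\})\le2b\beta q/n.$$

Put $\kappa=2\beta qn/\alpha$ and define
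$$w_b=\sum_{i\ge0}\frac{\kappa^i}{b(b+1)\cdots(b+i-1)\,(b+i)^2},\qquad V(b)=\sum_{j=1}^bw_j,$$
where the term for $i=0$ is $1/b^2$. The sequence $w_b$ is decreasing and satisfies
$$w_b=\frac1{b^2}+\frac\kappa bw_{b+1},\qquad w_b\le\frac{e^\kappa}{b^2}.$$
Consequently $V\le2e^\kappa$, and
$$E\bigl(V(b)-V(b')\bigr)\ge\frac{\alpha b^2}{n^2}w_b-\frac{2b\beta q}nw_{b+1}=\frac\alpha{n^2}\bigl(b^2w_b-\kappa bw_{b+1}\bigr)=\frac\alpha{n^2}.$$
By additive drift, the hybrid reaches $\{0^n,1^n\}$ in expected time at most $2n^2e^\kappa/\alpha$. From $0^n$ it accepts no other point except $1^n$, which takes expected time at most $n/\alpha$ by Lemma 1(a). $\square$

**Corollary 14** *For a hybrid with $p\ge p_0$ and mutation rate $\chi/n$, let $T_{\max}$ be its largest expected optimisation time over all easiest functions for the (1+1) CHM with unique optimum $1^n$. Then*
$$T_{\max}=e^{\Theta(qn+\log n)}.$$
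*In particular, $T_{\max}$ is polynomially bounded if and only if $q=O((\log n)/n)$. If $q=O(1/n)$, then $T_{\max}=O(n^2)$.*

*Proof* The upper bounds follow from Theorem 13.

Any fixed non-zero mask has probability $O(1/n)$ under either operator. For a non-optimal parent, this gives $\Pr(1^n\in Q)=O(1/n)$. Hence $T_{\max}=\Omega(n)$, which proves the lower bound when $cqn<\ln(2n)$. Otherwise, Theorem 11 with $q_0=q$ gives $T_{\max}\ge e^{cqn}/2$. $\square$

## 6 Conclusions

Being easiest for an operator constrains a function only on pairs of points that the operator can compare. For SBM these are all pairs, and the transfer theorem holds. For CHM the constraint is weak enough that adding SBM can raise the optimisation time from quadratic to exponential, in all four schemes and for every rate $\chi/n$ with constant $\chi$. When CHM is executed with at least constant probability, we have determined the logarithm of the worst expected time up to constant factors for every probability $q$ of executing SBM.

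Three questions remain. First, the constant $c$ in our proof is very small, so the lower bound says nothing about practical problem sizes, and the true constant in the exponent is unknown. Second, for $q$ between $1/n$ and $(\log n)/n$ our bounds do not locate the point at which the worst case ceases to be $O(n^2)$. Third, for constant $q_0$ the function HOTBLOCKS is defined by an exponentially long random sequence, like the hard monotone functions in [2,10]. We do not know whether an easiest function that can be evaluated in polynomial time can cause the same slowdown.
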